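# Elliptical Triples Force a Common Random Scale in Weakly Correlated High Dimensional Data, and Elliptical Pairs Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

The pair-elliptical family of Lu, Han and Liu (2016) requires ellipticity only of the bivariate margins. This paper asks how large the elliptical margins must be for the heavy tails to come from one random scale, as they do under joint ellipticity. We give three results.

First, suppose that all trivariate margins are elliptical and that the average squared correlation tends to zero. Dividing the standardized vector by the median absolute value of its own entries then makes every pair asymptotically Gaussian, uniformly over all generators and without moments. An explicit sequence with Student $t$ pairs shows that bivariate margins do not suffice.

Secondly, with $p>4$ moments, the sample covariance matrix keeps the entrywise rate $\sqrt{\log d/n}$ over the pair-elliptical family for $d=n^\gamma$ up to the sharp exponent $\gamma=(p+1)(p-4)/(4p)$. With elliptical triples and correlations bounded away from one, $d$ may be exponential in a power of $n$.

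Thirdly, suppose that the center is known, that the correlations are bounded away from $\pm1$ and vanish on average, and that $\log d=o(\sqrt n)$. The infimum of the uniformly attainable asymptotic variances for estimating a correlation is then the Gaussian variance under elliptical triples, and exactly twice that under elliptical pairs.

**Keyword:** Heavy-tailed distribution; Pair-elliptical distribution; Schoenberg's theorem; Maximal inequality; Asymptotic efficiency.

## 1 Introduction

The elliptical family is a standard model for heavy-tailed data in high dimensions. A high dimensional elliptical vector is essentially a Gaussian vector times one random scalar. This scalar can be estimated from the coordinates of a single observation and divided out. The price is a symmetry assumption on all $d$ variables at once.

Lu, Han and Liu (2016) proposed to assume only that each pair of variables is elliptical, which can be checked by low dimensional tests. Under density conditions, they showed that quantile-based estimators attain the entrywise rate $\sqrt{\log d/n}$ in this family. Their work raises three questions.

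- Their Proposition 3.8 shows that a randomly scaled pair-normal vector is pair-elliptical. Does local symmetry conversely force a common scale?
- Their lower bound for moment-based estimators uses a distribution outside their family. Do such estimators also fail inside it?
- Their estimators give up some efficiency at the Gaussian. Is a loss unavoidable?

We answer these questions. Each answer changes between two and three coordinates.

**(i) Structure.** For a triple-elliptical vector with small average squared correlation, a single data-driven scale makes all pairs nearly Gaussian (Theorem 3.2). For infinite sequences the conclusion is exact (Corollary 3.3). For pair-elliptical vectors it is false: the coordinates can keep their own independent polynomial tails (Proposition 2.3).

**(ii) Moment-based estimators.** With $p$ moments, the largest coordinate is of order at most $d^{1/(p+1)}$ under elliptical pairs. It is of order at most $\log d$ under elliptical triples whose correlations are bounded away from one (Theorem 4.1). For $p>4$ this gives the sharp dimension exponent for the sample covariance matrix in the pair-elliptical family, and shows that triples remove the polynomial barrier (Theorem 4.2).

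**(iii) Efficiency.** Assume that the correlations are bounded away from $\pm1$ and vanish on average, and that $\log d=o(\sqrt n)$. Under elliptical triples we construct correlation estimators whose asymptotic variance is arbitrarily close to that of Pearson's coefficient on Gaussian data (Theorem 5.1). There is no condition on the generator if the center is known, and only an inverse moment condition otherwise. Under elliptical pairs with known center, the best uniform variance is twice as large (Theorem 5.2).

### 1.1 Other Related Works

Schoenberg (1938) showed that an infinite spherically symmetric sequence is a Gaussian scale mixture, and Diaconis and Freedman (1987) gave finite versions. The proof of Kingman (1972) uses exchangeability and the spherical symmetry of four coordinates. See Bryc (1995) for related characterizations.

For *independent* variables, three coordinates with a uniformly distributed direction must be Gaussian, while two need not be (Kotlarski, 1966; Letac, 1981). These are the closest results to our Theorem 3.1, which to our knowledge is new and covers conditionally i.i.d. variables. Theorems 3.2 and 4.1 need neither independence nor exchangeability.

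Under joint ellipticity, the gain from high dimension is well known. The estimator of Tyler (1987) has Gaussian efficiency $d/(d+2)$. Recent studies of self-normalized estimators include Ding and Zheng (2024), Archakov (2026), and Elmerraji, Spall and Díaz (2026). These works assume a common scale, whereas we derive it from trivariate margins.

Rank-based and Huber-type estimators (Han and Liu, 2014; Avella-Medina et al., 2018) attain the rate $\sqrt{\log d/n}$. Section 5 concerns the sharp variance. Bounds for heavy-tailed sample means often assume a moment of the largest coordinate (Chang, 2026), and Theorem 4.1 supplies one from local symmetry. One-step correction and sample splitting, which we use in Section 5, are classical (van der Vaart, 1998).

### 1.2 Notation System

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $I(\cdot)$ for an indicator. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$, and $\gamma_w:=N(0,w^2)$. For a measure $\eta$ we put $\eta(f):=\int f\,d\eta$. The bounded Lipschitz distance between laws is $d_{\rm BL}$. Constants $C$ and $C_p$ may change from line to line.

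### 1.3 Paper Organization

Section 2 defines the locally elliptical families. Section 3 gives the structure theorems. Section 4 treats moment-based estimators and Section 5 efficient estimation. Section 6 contains a discussion, and all proofs are in the appendix.

## 2 Locally Elliptical Distributions

### 2.1 Distribution Families

**Definition 2.1.** Let $2\le k\le d$. Let $\mathbf S$ be a symmetric matrix with positive diagonal whose $k\times k$ principal submatrices are positive semidefinite. A vector $\boldsymbol X\in\mathbb R^d$ is *$k$-elliptical* with parameters $(\boldsymbol\mu,\mathbf S,\xi)$ if, for every index set $J$ of size $k$,
$$\boldsymbol X_J\overset D=\boldsymbol\mu_J+\xi\,\mathbf S_{J,J}^{1/2}\boldsymbol U .$$
Here $\boldsymbol U$ is uniform on $\mathbb S^{k-1}$ and independent of the random variable $\xi>0$. The same definition applies to infinite sequences.

The case $k=2$ is the pair-elliptical family, and we call the case $k=3$ *triple-elliptical*. For $k\ge3$, a $k$-elliptical vector is also $(k-1)$-elliptical with the same $\mathbf S$. We write
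$$\sigma_j:=\mathbf S_{jj}^{1/2},\qquad X_j^\circ:=(X_j-\mu_j)/\sigma_j,\qquad \rho_{jl}:=\mathbf S_{jl}/(\sigma_j\sigma_l).$$
For a list $J$ of indices, $\mathbf R_J:=[\rho_{jl}]_{j,l\in J}$ and $\boldsymbol G_J\sim N(\mathbf 0,\mathbf R_J)$. The $X_j^\circ$ are identically distributed and have no atoms.

Triple-ellipticity is strictly weaker than ellipticity. For example, take $X_j=W\varepsilon_j|Z_j|$ with three independent ingredients: a scale $W>0$, i.i.d. standard normals $Z_j$, and symmetric signs $\varepsilon_j$ that are three-wise but not jointly independent.

### 2.2 A Pair-Elliptical Sequence without a Common Scale

**Example 2.2.** Fix $\nu>0$ and put $a=(\nu+2)/2$ and $b=(\nu+1)/2$. Draw an integer $N\ge0$ with
$$\mathbb P(N=m)=\frac{\nu}{2\pi}\,\frac{\Gamma(a+m)}{\Gamma(a)\,m!}\,\mathrm B\big(m+\tfrac12,b\big)^2 .$$
Given $N$, let $X_j=\varepsilon_j(\Gamma_j/\Gamma_j')^{1/2}$ for $j\ge1$. Here the $\varepsilon_j$ are symmetric signs, $\Gamma_j\sim{\rm Gamma}(N+\frac12)$ and $\Gamma_j'\sim{\rm Gamma}(b)$, all independent.

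**Proposition 2.3.** Every pair in Example 2.2 has the spherical Student density $\frac{\nu}{2\pi}(1+x^2+y^2)^{-(\nu+2)/2}$. The empirical distribution of $X_1,\dots,X_d$ converges almost surely to a law with tail index $\nu+1$. There is no random variable $W>0$ for which all pairs of $(X_j/W)_{j\ge1}$ are $N(\mathbf 0,\mathbf I_2)$.

## 3 Structure of Triple-Elliptical Distributions

The results of this section rest on a characterization of random Gaussian measures.

**Theorem 3.1.** Let $\eta$ be a random probability measure on $\mathbb R\setminus\{0\}$, and let $Y_1,Y_2,Y_3$ be conditionally i.i.d. with law $\eta$. If the direction of $(Y_1,Y_2,Y_3)$ is uniform on $\mathbb S^2$, then $\eta$ is almost surely a centered Gaussian measure.

By de Finetti's theorem, an infinite exchangeable sequence with $\mathbb P(X_1=0)=0$ is therefore spherically symmetric as soon as its first three terms are. Proposition 2.3 shows that three cannot be lowered to two.

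We next drop exchangeability. For a finitely supported probability vector $\alpha$ on the indices, define
$$\kappa(\alpha):=\sum_{j,l}\alpha_j\alpha_l\rho_{jl}^2,\qquad V_\alpha:=\frac{\min\{t:\sum_l\alpha_lI(|X_l^\circ|\le t)\ge1/2\}}{\Phi^{-1}(3/4)} .$$
Thus $V_\alpha$ is a median absolute deviation taken across the coordinates of one observation. For uniform weights, $\kappa=d^{-2}\sum_{j,l}\rho_{jl}^2$. General weights allow the scale to be read from a weakly correlated subset of the variables.

**Theorem 3.2.** There is a universal function $\omega$, with $\omega(\kappa)\to0$ as $\kappa\to0$, such that for every triple-elliptical $\boldsymbol X$, every $\alpha$ and all indices $j,k$,
$$\mathbb E\sup_x\Big|\sum_l\alpha_lI(X_l^\circ\le xV_\alpha)-\Phi(x)\Big|\le\omega(\kappa(\alpha)),\tag{3.1}$$
$$d_{\rm BL}\Big({\rm Law}\big((X_j^\circ,X_k^\circ)/V_\alpha\big),\,N(\mathbf 0,\mathbf R_{jk})\Big)\le\omega(\kappa(\alpha)).\tag{3.2}$$

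The bound does not depend on the generator, which is not assumed to be a Gaussian scale mixture. For infinite sequences we obtain a converse to Proposition 3.8 of Lu, Han and Liu (2016). Strong correlations are also allowed if six coordinates are elliptical.

**Corollary 3.3.** Let $(X_j)_{j\ge1}$ be either

(a) triple-elliptical with $\inf_\alpha\kappa(\alpha)=0$, or

(b) $6$-elliptical with $\sup_{j\ne l}\rho_{jl}<1$.

Then there is a random variable $W>0$, a function of the sequence, such that each pair $(X_j^\circ,X_k^\circ)/W$ is $N(\mathbf 0,\mathbf R_{jk})$ and independent of $W$.

## 4 Impacts of Local Symmetry on Moment-Based Estimators

Without symmetry, the maximum of $d$ variables with bounded $p$-th moments can be of order $d^{1/p}$. The next theorem shows how local symmetry changes this. It does not require $\kappa$ to be small.

**Theorem 4.1.** Let $p>0$, $\mathbb E|X_1^\circ|^p<\infty$ and $M:=\max_{j\le d}|X_j^\circ|$.

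(i) If $\boldsymbol X$ is pair-elliptical, then for all $t>0$,
$$\mathbb P\big(M>t\,d^{1/(p+1)}\big)\le C_p\,t^{-p}\,\mathbb E|X_1^\circ|^p.$$

(ii) If $\boldsymbol X$ is triple-elliptical and $\max_{j\ne l}\rho_{jl}\le1-\delta$ for some $\delta\in(0,1]$, then
$$\mathbb EM^p\le C_p\,(\delta^{-1}\log d)^p\,\mathbb E|X_1^\circ|^p .$$

Let $\widehat{\boldsymbol\Sigma}$ be the sample covariance matrix, with divisor $n$, of $n$ independent copies of $\boldsymbol X$. Let $\boldsymbol\Sigma={\rm Cov}(\boldsymbol X)$.

**Theorem 4.2.** Fix $p>4$ and put $\gamma_*:=(p+1)(p-4)/(4p)$. In (i) and (iii), assume that $\max_j\mathbb E|X_j-\mu_j|^p$ is bounded.

(i) If $\boldsymbol X$ is pair-elliptical and $d=O(n^\gamma)$ with $\gamma<\gamma_*$, then
$$\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}=O_P\big(\sqrt{\log d/n}\big).\tag{4.1}$$

(ii) If $d=\lceil n^\gamma\rceil$ with $\gamma>\gamma_*$, then for Example 2.2 with a suitable $\nu>p$,
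$$\sqrt{n/\log d}\;\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}\to\infty\quad\text{in probability}.$$
If $\gamma>(p+1)(p-2)/(2p)$, one can choose $\nu>p$ so that the error itself tends to infinity.

(iii) If $\boldsymbol X$ is triple-elliptical, $\max_{j\neq l}\rho_{jl}\le1-\delta$ for a fixed $\delta>0$, and $(\log d)^5=o(n^{1-4/p})$, then (4.1) holds.

Applied to the products $X_jX_k$, Theorem 2.1 of Lu, Han and Liu (2016) gives the exponent $p/4-1$ without symmetry. Elliptical pairs multiply it by exactly $1+1/p$. The sample covariance matrix therefore does fail inside their family, and this failure disappears once triples are elliptical.

## 5 Efficient Correlation Estimation

### 5.1 A Triple-Based Estimator

Theorem 3.2 suggests dividing each observation by $V_\alpha$, but it does not control the resulting bias at the scale $n^{-1/2}$. We instead average functions of three coordinates. Their means are determined exactly by the model, so Theorem 3.2 is needed only for the variance.

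For an even function $h\in C_c^\infty(\mathbb R)$, put
$$\Psi(x,y,z):=\frac{xy}{x^2+y^2}\,h\Big(\frac{z}{\sqrt{x^2+y^2}}\Big),\qquad\bar\Psi(x,y):=\mathbb E\Psi(x,y,Z),$$
with $\Psi(0,0,z):=0$. Given $\epsilon>0$, Lemma A.4 provides $h$ such that, for independent standard normal $Z_1,Z_2$,
$$\mathbb E[\bar\Psi(Z_1,Z_2)Z_1Z_2]=1,\qquad v:=\mathbb E\bar\Psi(Z_1,Z_2)^2\in[1,1+\epsilon].\tag{5.1}$$

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent copies of $\boldsymbol X$, and let $m:=\lceil n^{3/4}(\log d)^{1/2}\rceil$. The procedure has three steps.

1. *Pilot estimates.* With $\boldsymbol D_i:=\boldsymbol X_{2i}-\boldsymbol X_{2i-1}$ for $i\le m$, put
$$\widehat\rho_{jk}:=\sin\Big(\frac{\pi}{2m}\sum_{i\le m}{\rm sign}(D_{ij}D_{ik})\Big),\qquad\widehat\sigma_j:={\rm median}_{i\le m}|D_{ij}/D_{i1}| .$$
Let $\widehat{\boldsymbol\mu}=\boldsymbol\mu$ if the center is known. Otherwise use the coordinatewise median of the first $2m$ observations.

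2. *Whitening.* For $j<k$ let
$$L_{jk}:=\{l:\max(|\widehat\rho_{jl}|,|\widehat\rho_{kl}|)\le(1-|\widehat\rho_{jk}|)/2\}.$$
For $l\in L_{jk}$ factor the $3\times3$ pilot correlation matrix as $\widehat{\mathbf R}_{jkl}=\mathbf B_l\mathbf B_l^T$. Here $\mathbf B_l$ is block lower triangular, its upper left block is the symmetric root $\widehat{\mathbf R}_{jk}^{1/2}$, and its last diagonal entry is positive. For $i>2m$ put
$$\boldsymbol Y_{il}:=\mathbf B_l^{-1}\big((X_{ia}-\widehat\mu_a)/\widehat\sigma_a\big)_{a=j,k,l}.$$

3. *Correction.* Set
$$\widetilde\rho_{jk}:=\widehat\rho_{jk}+\frac{1-\widehat\rho_{jk}^2}{n-2m}\sum_{i>2m}T_i,\qquad T_i:=\frac1{|L_{jk}|}\sum_{l\in L_{jk}}\Psi(\boldsymbol Y_{il}).\tag{5.2}$$
If $|\widehat\rho_{jk}|=1$ or $L_{jk}$ is empty, keep $\widehat\rho_{jk}$.

### 5.2 Theoretical Properties

The dimension and the whole law of $\boldsymbol X$ may vary with $n$. For fixed $\delta>0$ and $K<\infty$ we assume:

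**(A1)** $\max_{j\ne k}|\rho_{jk}|\le1-\delta$.

**(A2)** $\kappa:=d^{-2}\sum_{j,k}\rho_{jk}^2\to0$ and $\log d=o(\sqrt n)$.

**(A3)** Either $\boldsymbol\mu$ is known, or $\mathbb P(\xi\le1)\ge1/2$ and $\mathbb E\xi^{-2}\le K$.

Since $\kappa\ge1/d$, (A2) implies $d\to\infty$. Assumption (A3) does not restrict the upper tail. After rescaling $(\mathbf S,\xi)$, its second option covers Gaussian and Student triples.

**Theorem 5.1.** Let $\boldsymbol X$ be triple-elliptical, assume (A1)–(A3), and let $h$ satisfy (5.1). Along every sequence of pairs $j<k$,
$$\frac{\sqrt n\,(\widetilde\rho_{jk}-\rho_{jk})}{1-\rho_{jk}^2}\xrightarrow{D}N(0,v).\tag{5.3}$$
Moreover, with probability tending to one,
$$\max_{j<k}\frac{|\widetilde\rho_{jk}-\rho_{jk}|}{1-\rho_{jk}^2}\le(2+2\epsilon)\sqrt{\frac{\log d}n}.$$

Pearson's coefficient on Gaussian data satisfies (5.3) with $v=1$. Call $v>0$ *attainable* for a family if some estimator satisfies (5.3) along all sequences in that family that have known center and obey (A1) and (A2).

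**Theorem 5.2.** The infimum of the attainable values is $1$ for the triple-elliptical family and $2$ for the pair-elliptical family. For pair-elliptical laws with $t_\nu$ margins, every attainable value is at least $(\nu+4)/(\nu+2)$, even if $\nu$ and all $\sigma_j$ are known.

The lower bounds apply to arbitrary estimators, including those that use all $d$ coordinates.

## 6 Discussion

Elliptical pairs allow heavy tails that belong to individual coordinates. Under weak correlation, elliptical triples allow only a shared scale. This is the source of the efficiency gap in Section 5, and Section 4 shows the same contrast for extremes.

Several questions remain. The function $\omega$ comes from a compactness argument and is not explicit. We do not know whether $\log d$ in Theorem 4.1 can be replaced by $\sqrt{\log d}$, or whether six can be lowered in Corollary 3.3(b). Theorem 5.1 excludes pervasive factors. Our estimation results concern entrywise loss and uncontaminated samples.

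## A Supporting Lemmas

**Lemma A.1.** Let $\boldsymbol X$ be $k$-elliptical and let $J$ be a list of $k$ indices, with repetitions allowed. Let $F$ be Borel and positively homogeneous of degree $p\ge0$, with $|F(x)|\le C\|x\|^p$. If $\mathbb E|X_1^\circ|^p<\infty$, then
$$\mathbb EF(\boldsymbol X_J^\circ)=\frac{\mathbb E|X_1^\circ|^p}{\mathbb E|Z|^p}\,\mathbb EF(\boldsymbol G_J).$$
In particular, $\mathbb E\,{\rm sign}(X_j^\circ X_l^\circ)=\frac2\pi\arcsin\rho_{jl}$, and $X_j^\circ/X_l^\circ\overset D=\rho_{jl}+(1-\rho_{jl}^2)^{1/2}\mathcal C$ with $\mathcal C$ standard Cauchy.

*Proof.* By rotation invariance, $\boldsymbol X_J^\circ\overset D=\xi\mathbf R_J^{1/2}\boldsymbol U$. The same holds for $\boldsymbol G_J$ with a $\chi_k$ variable $\xi_0$ in place of $\xi$. The two expectations thus differ by the factor $\mathbb E\xi^p/\mathbb E\xi_0^p$, which is identified by taking $F(x)=|x_1|^p$. The last two claims are the classical Gaussian formulas, transferred with $p=0$. □

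**Lemma A.2.** If $\boldsymbol X$ is pair-elliptical, then $\sum_l\alpha_l\rho_{jl}^2\le\frac{\pi^2}4\kappa(\alpha)^{1/2}$ for every $j$.

*Proof.* The signs $s_l={\rm sign}(X_l^\circ)$ are unit vectors in $L_2$, and $\frac2\pi|\rho_{jl}|\le|\langle s_j,s_l\rangle|\le|\rho_{jl}|$. The operator $\sum_l\alpha_ls_l\otimes s_l$ therefore has Hilbert–Schmidt norm at most $\kappa(\alpha)^{1/2}$. Evaluate its quadratic form at $s_j$. □

Let $\lambda(dw):=dw/w$ on $(0,\infty)$. For real $\chi\in L_2(\lambda)$ and $x\ne0$ put
$$q_\chi(x):=\int\chi(w)\,w^{-1}\varphi(x/w)\,\lambda(dw).$$
The integral converges absolutely by the Cauchy–Schwarz inequality. The next lemma is a classical type of support theorem for Laplace transforms.

**Lemma A.3.** If $t>0$ and $\int_1^\infty|q_\chi(x)|e^{x^2/(2t^2)}dx<\infty$, then $\chi=0$ almost everywhere on $(t,\infty)$.

*Proof.* Substituting $u=w^{-2}$ gives $q_\chi(\sqrt{2s})=\int_0^\infty e^{-su}g(u)\,du$, where $g(u)=\chi(u^{-1/2})/(2\sqrt{2\pi u})$. The function $e^{-u}g(u)$ is integrable. For ${\rm Re}\,z<0$, Fubini's theorem yields
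$$\int_1^\infty e^{z(s-1)}q_\chi(\sqrt{2s})\,ds=\int_0^\infty\frac{e^{-u}g(u)}{u-z}\,du .$$
The left side is analytic on ${\rm Re}\,z<t^{-2}$ and real for real $z$. The right side is analytic off $[0,\infty)$. The identity thus extends to the common domain.

As $z$ approaches $u\in(0,t^{-2})$ vertically from above, the imaginary part of the left side tends to $0$. That of the right side tends to $\pi e^{-u}g(u)$ for almost every $u$. Hence $g=0$ almost everywhere on $(0,t^{-2})$. □

**Lemma A.4.** For every $\epsilon>0$, some even $h\in C_c^\infty(\mathbb R)$ satisfies (5.1). The corresponding $\Psi$ is bounded and even, and for $x\ne0$ and $b\in\mathbb R^3$,
$$|\Psi(x+b)-\Psi(x)|\le C\frac{\|b\|}{\|x\|},\qquad|\Psi(x+b)+\Psi(x-b)-2\Psi(x)|\le C\frac{\|b\|^2}{\|x\|^2}.\tag{A.1}$$

*Proof.* Let $r=(Z_1^2+Z_2^2)^{1/2}$ and $H_h(r)=\int h(u)\,r\varphi(ru)\,du$. In polar coordinates, the two quantities in (5.1) are $\mathbb E[r^2H_h(r)]/8$ and $\mathbb EH_h(r)^2/8$. Also $\mathbb Er^4=8$.

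If $\psi(r)\in L_2$ is orthogonal to every $H_h(r)$, then $\mathbb E[\psi(r)r\varphi(ru)]=0$ for all $u$. Uniqueness of Laplace transforms gives $\psi=0$. We may therefore take $H_h(r)$ arbitrarily close to $r^2$ in $L_2$ and rescale $h$ to obtain (5.1). The bound $v\ge1$ is the Cauchy–Schwarz inequality.

Since $h$ has compact support, $\Psi$ vanishes near the punctured $z$-axis. It is thus smooth off the origin and homogeneous of degree zero. Now (A.1) follows from Taylor's formula if $\|b\|\le\|x\|/2$, and from boundedness otherwise. □

## B Proof of Main Results

### B.1 Proof of Proposition 2.3

Given $N=m$, the $X_j$ are i.i.d. with density
$$f_m(x)=x^{2m}(1+x^2)^{-m-a}/\mathrm B(m+\tfrac12,b).$$
Because $1+x^2+y^2=(1+x^2)(1+y^2)-x^2y^2$, the binomial series gives
$$(1+x^2+y^2)^{-a}=\sum_{m\ge0}\frac{\Gamma(a+m)}{\Gamma(a)\,m!}\,\frac{x^{2m}y^{2m}}{\{(1+x^2)(1+y^2)\}^{m+a}} .$$
The left side has integral $2\pi/\nu$. This shows that the weights of $N$ sum to one, and it identifies the density of each pair.

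The empirical distribution converges to the law with density $f_N$, and $f_N(x)\asymp|x|^{-\nu-2}$ at infinity. If the $X_j/W$ were pairwise independent standard normals, Chebyshev's inequality would make this limit $\gamma_W$, a contradiction. □

### B.2 Proof of Theorem 3.1

*Step 1: An isometry.* Enlarge the probability space by a coordinate $s>0$ with measure $\lambda$, and replace $\eta$ by its image under $x\mapsto sx$. Let $\widetilde{\mathbb E}$ denote integration against the $\sigma$-finite measure $\mathbb P\otimes\lambda$. By Fubini's theorem, it suffices to show that the new $\eta$ is almost everywhere a centered Gaussian.

For nonnegative Borel $f_1,f_2,f_3$,
$$\widetilde{\mathbb E}[\eta(f_1)\eta(f_2)\eta(f_3)]=\int\gamma_w(f_1)\gamma_w(f_2)\gamma_w(f_3)\,\lambda(dw).\tag{B.1}$$
Indeed, $\lambda$ is invariant under scaling, so both sides equal $\int\mathbb E\prod_if_i(sU_i)\,\lambda(ds)$ with $\boldsymbol U$ uniform on $\mathbb S^2$.

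Let $\mathcal D$ be the space of bounded real Borel functions with compact support in $\mathbb R\setminus\{0\}$. For $f\in\mathcal D$ put $\mathcal Kf(w):=\gamma_w(f)$. Then $|\mathcal Kf(w)|\le C_f\min(w,1/w)$, so $\mathcal Kf\in L_2(\lambda)$. Moreover $\langle\chi,\mathcal Kf\rangle=\int fq_\chi\,dx$. By Lemma A.3, $\mathcal K\mathcal D$ is dense in $L_2(\lambda)$.

Taking $f_3=1$ in (B.1) shows that $\mathcal Kf\mapsto\eta(f)$ extends to a linear isometry
$$\mathcal U:L_2(\lambda)\to L_2(\mathbb P\otimes\lambda).$$
The third coordinate gives a weighted identity: for $\psi\in L_2(\lambda)$ and Borel $g\ge0$,
$$\widetilde{\mathbb E}[\eta(g)(\mathcal U\psi)^2]=\int\gamma_w(g)\psi(w)^2\,\lambda(dw).\tag{B.2}$$
For bounded $g$ and $\psi\in\mathcal K\mathcal D$ this follows from (B.1). It extends to all $\psi$ by continuity, and then to all $g$ by monotone convergence.

Put $g_t(x):=e^{x^2/(2t^2)}$ and define the tail scale
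$$\tau:=\inf\{t>0:\eta(g_t)<\infty\}\in[0,\infty].$$
Fix $b\in(0,\infty)$.

*Step 2: If $\psi=0$ on $(b,\infty)$, then $\mathcal U\psi=0$ on $\{\tau>b\}$.* For $t>b$, the function $\gamma_w(g_t)=(1-w^2/t^2)^{-1/2}$ is bounded on $w\le b$. The right side of (B.2) is then finite for $g=g_t$. Hence $\mathcal U\psi=0$ almost everywhere on $\{\eta(g_t)=\infty\}\supset\{\tau>t\}$. Let $t\downarrow b$.

*Step 3: If $\psi=0$ on $(0,b]$, then $\mathcal U\psi=0$ on $\{\tau\le b\}$.* Fix $t>b$. Let $A$ be any set of finite measure on which $\eta(g_t)$ is bounded, and put $\chi:=\mathcal U^*I_A$. For $f\in\mathcal D$,
$$\int fq_\chi\,dx=\langle\chi,\mathcal Kf\rangle=\widetilde{\mathbb E}[I_A\,\eta(f)].$$
So $q_\chi$ is the density of the positive measure $\widetilde{\mathbb E}[I_A\eta]$, and $\int q_\chi g_t\,dx<\infty$. By Lemma A.3, $\chi=0$ on $(t,\infty)$. Therefore
$$\widetilde{\mathbb E}[I_A\,\mathcal U(\psi I_{(t,\infty)})]=\langle\chi,\psi I_{(t,\infty)}\rangle=0 .$$
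As $A$ was arbitrary, $\mathcal U(\psi I_{(t,\infty)})$ vanishes almost everywhere on $\{\eta(g_t)<\infty\}\supset\{\tau\le b\}$. Let $t\downarrow b$.

*Step 4: Identification.* Steps 2 and 3 show that, for every $\psi$ and $b$,
$$\mathcal U(I_{(0,b]}\psi)=I(\tau\le b)\,\mathcal U\psi .$$
Letting $b\to0$ and $b\to\infty$, we see that $\mathcal U\psi$ vanishes where $\tau\in\{0,\infty\}$. Take $f_n(x)=I(1/n\le|x|\le n)$. Then $\mathcal U\mathcal Kf_n=\eta(f_n)\uparrow1$, so $0<\tau<\infty$ almost everywhere.

By the monotone class theorem, $\mathcal U(c\psi)=c(\tau)\,\mathcal U\psi$ for every bounded Borel function $c$. For $f\in\mathcal D$, apply this to the product $\mathcal Kf\cdot\mathcal Kf_n$ with each factor in turn as $c$. This gives
$$\gamma_\tau(f)\,\eta(f_n)=\gamma_\tau(f_n)\,\eta(f).$$
Letting $n\to\infty$ yields $\eta(f)=\gamma_\tau(f)$ almost everywhere. A countable determining class of functions $f$ now gives $\eta=\gamma_\tau$. □

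### B.3 Proof of Theorem 3.2

Take any sequence of triple-elliptical laws, weights and pairs $(j,k)$ with $\kappa(\alpha)\to0$. It suffices to find a subsequence along which the left sides of (3.1) and (3.2) tend to zero. Put $q=\Phi^{-1}(3/4)$, $Y_l=X_l^\circ/V_\alpha$ and $\eta_n=\sum_l\alpha_l\delta_{Y_l}$, where $\delta_y$ is a point mass. Write $\mathbb R_*=\mathbb R\setminus\{0\}$.

By Lemma A.1, $\mathbb P(|X_a^\circ|>t|X_l^\circ|)\le2/t$ for $t\ge2$ and all $a,l$. Each of the sets $\{|y|\le q\}$ and $\{|y|\ge q\}$ has $\eta_n$-measure at least $1/2$. Averaging over $l$ and using Markov's inequality, we get for every $a$
$$\mathbb P(|Y_a|>tq)\le4/t,\qquad\mathbb P(|Y_a|<q/t)\le4/t .$$
Hence $(Y_j,Y_k,\eta_n)$ is tight in the product of $\mathbb R_*^2$ and the space of probability measures on $\mathbb R_*$. Pass to a subsequence along which it converges in law to some $(\boldsymbol Y^*,\eta)$ and $\rho_{jk}\to\rho$.

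Let $F$ be bounded, continuous and homogeneous of degree zero on $\mathbb R_*^3$. Its Gaussian expectation is a continuous function of the correlation matrix. By Lemma A.1 and $\kappa(\alpha)\to0$,
$$\mathbb E\,\eta_n^{\otimes3}(F)=\sum_{a,b,c}\alpha_a\alpha_b\alpha_c\,\mathbb EF(\boldsymbol G_{abc})\to\gamma_1^{\otimes3}(F).$$
So $\eta$ satisfies the hypothesis of Theorem 3.1, and $\eta=\gamma_\tau$ for a random $\tau$. The two median inequalities concern closed subsets of $\mathbb R_*$ and pass to the limit. They force $\tau=1$. Thus $\eta_n\to\gamma_1$ in probability, and Pólya's theorem shows that the left side of (3.1) tends to zero.

Similarly, by Lemmas A.1 and A.2,
$$\mathbb EF(\boldsymbol Y^*,Z)=\lim\sum_l\alpha_l\,\mathbb EF(\boldsymbol G_{jkl})=\mathbb EF(\boldsymbol G,Z).$$
Here $\boldsymbol G$ is a standard Gaussian pair with correlation $\rho$, and $Z$ is independent of $\boldsymbol Y^*$ and $\boldsymbol G$. Choose $F(y,z)=f(y/\|y\|)(\|y\|/|z|)^{{\rm i}t}$ with $f$ continuous and $t$ real. The factor
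$$\mathbb E|Z|^{-{\rm i}t}=2^{-{\rm i}t/2}\,\Gamma\big(\tfrac{1-{\rm i}t}2\big)/\sqrt\pi$$
is nonzero and cancels from both sides. So $\boldsymbol Y^*$ and $\boldsymbol G$ have the same joint law of direction and log-radius. Hence $\boldsymbol Y^*\overset D=\boldsymbol G$, and the left side of (3.2) tends to zero. □

### B.4 Proof of Corollary 3.3

(a) There is a continuous function $\psi$ such that $\mathbb E\exp({\rm i}\boldsymbol t^T\boldsymbol X_J^\circ)=\psi(\boldsymbol t^T\mathbf R_J\boldsymbol t)$ for all triples $J$. Choose weights $\alpha^n$ with $\kappa(\alpha^n)\to0$. Put $V_n=V_{\alpha^n}$ and $\phi_n(s)=\sum_l\alpha_l^ne^{{\rm i}sX_l^\circ}$.

By Lemma A.2, $\mathbb E[\phi_n(1)\overline{\phi_m(1)}]\to\psi(2)$ as $n,m\to\infty$. So $\phi_n(1)$ is Cauchy in $L_2$. The $V_n$ are tight in $(0,\infty)$, because
$$\mathbb P(qV_n>t)\le2\mathbb P(|X_1^\circ|>t),\qquad\mathbb P(qV_n<t)\le2\mathbb P(|X_1^\circ|<t).$$
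Hence (3.1) gives $\phi_n(s)-e^{-s^2V_n^2/2}\to0$ in probability. It follows that $V_n$ converges in probability to some $W\in(0,\infty)$, and that $\phi_n(s)\to e^{-s^2W^2/2}$ in probability.

Using Lemma A.2 again,
$$\mathbb E\big[e^{{\rm i}\boldsymbol t^T\boldsymbol X_{jk}^\circ}e^{-s^2W^2/2}\big]=\lim_n\mathbb E\big[e^{{\rm i}\boldsymbol t^T\boldsymbol X_{jk}^\circ}\phi_n(s)\big]=\psi(\boldsymbol t^T\mathbf R_{jk}\boldsymbol t+s^2).$$
The case $\boldsymbol t=\mathbf 0$ shows that $\psi(u)=\mathbb Ee^{-uW^2/2}$. Uniqueness of Laplace transforms then gives
$$\mathbb E\big[e^{{\rm i}\boldsymbol t^T\boldsymbol X_{jk}^\circ}\mid W\big]=e^{-W^2\boldsymbol t^T\mathbf R_{jk}\boldsymbol t/2},$$
which is the claim.

(b) Let $\rho_{jl}\le1-\delta$ for $j\neq l$. Adjoin to the $X_j^\circ$ all normalized differences $(X_j^\circ-X_l^\circ)/(2-2\rho_{jl})^{1/2}$. Any three members of this countable family are linear in six coordinates, so the family is triple-elliptical.

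Given $r\in\mathbb N$ and $\theta>0$, Ramsey's theorem provides $2r$ indices whose mutual correlations lie in one interval of length $\theta$. Split them into $r$ pairs. The resulting differences have mutual correlations at most $\theta/\delta$ in absolute value. Uniform weights on them give $\kappa\le1/r+\theta^2/\delta^2$, so part (a) applies. □

### B.5 Proof of Theorem 4.1

We may assume $\boldsymbol X=\boldsymbol X^\circ$.

(i) We have $(X_1,X_j)\overset D=\xi(\cos\theta,\cos(\theta-\theta_j))$, with $\theta$ uniform and $\theta_j$ fixed. For $T\ge t$,
$$\mathbb P(|X_j|>T,\ |X_1|\le t)\le\mathbb P(\xi>T)\,\mathbb P(|\cos\theta|\le t/T)\le t\,T^{-p-1}\,\mathbb E\xi^p .$$
Therefore $\mathbb P(M>T)\le\mathbb P(|X_1|>t)+d\,t\,T^{-p-1}\mathbb E\xi^p$. Take $T=td^{1/(p+1)}$ and note that $\mathbb E\xi^p=C_p\mathbb E|X_1|^p$.

(ii) For each index $a$, choose a set $J_a$ of at least $d/2$ indices $j$ on which the $\rho_{aj}$ are all nonnegative or all nonpositive. For $s>0$ put
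$$\Omega_a(s):=\Big|\frac1{|J_a|}\sum_{j\in J_a}e^{{\rm i}X_j/s}\Big|^2 .$$
If at most $d/20$ coordinates exceed $s$ in absolute value, this average has real part at least $0.9\cos1-0.1>1/3$. Hence, for every $T>0$,
$$I(M>Ts)\le\frac{20}d\sum_jI(|X_j|>s)+9\sum_aI(|X_a|>Ts)\,\Omega_a(s).$$
Integrating against $pT^ps^{p-1}ds$ gives
$$M^p\le\frac{20T^p}d\sum_j|X_j|^p+9\sum_a\frac1{|J_a|^2}\sum_{j,l\in J_a}F(X_a,X_j,X_l),\tag{B.3}$$
where
$$F(x,y,z):=p\int_0^{|x|}\cos\{T(y-z)/u\}\,u^{p-1}du .$$
The function $F$ is homogeneous of degree $p$, and $|F|\le|x|^p$. The terms with $j=l$ contribute at most $18\,\mathbb E|X_1|^p$ to the expectation of (B.3).

Now let $j\ne l$. Write $\mathbf R_{ajl}$ as the Gram matrix of unit vectors $e_a,e_j,e_l$, and let $P$ be the projection onto $e_a^\perp$. The conditional standard deviation of $G_j-G_l$ given $G_a$ is $\beta:=\|Pe_j-Pe_l\|\le2$. As $\rho_{aj}\rho_{al}\ge0$,
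$$(\rho_{aj}-\rho_{al})^2\le|\rho_{aj}^2-\rho_{al}^2|=\big|\|Pe_j\|^2-\|Pe_l\|^2\big|\le2\beta .$$
Thus $2\delta\le\|e_j-e_l\|^2\le\beta^2+2\beta\le4\beta$, so $\beta\ge\delta/2$. Conditioning on $G_a$ and using $\mathbb P(|Z|>u)\le e^{-u^2/2}$, we obtain
$$|\mathbb EF(\boldsymbol G_{ajl})|\le p\int_0^\infty\exp\Big(-\frac{u^2}2-\frac{\delta^2T^2}{8u^2}\Big)u^{p-1}du\le C_p\,e^{-\delta T/\sqrt8}.$$
The last step uses $u^2/4+\delta^2T^2/(8u^2)\ge\delta T/\sqrt8$.

Take $T=3\delta^{-1}\log d$. By Lemma A.1, $|\mathbb EF(X_a,X_j,X_l)|\le C_pd^{-1}\mathbb E|X_1|^p$. So (B.3) yields $\mathbb EM^p\le(20T^p+C_p)\mathbb E|X_1|^p$. Since $T\ge1$, the claim follows. □

### B.6 Proof of Theorem 4.2

We may assume $\boldsymbol\mu=\mathbf 0$.

*Parts (i) and (iii).* Let $B=(n/\log d)^{1/4}$. By Theorem 4.1, $\mathbb P(\max_{i,j}|X_{ij}|>B)$ is at most $Cn(d^{1/(p+1)}/B)^p$ in case (i), and at most $Cn(\log d/B)^p$ in case (iii). Both bounds tend to zero. We may thus replace the data by $X'_{ij}=X_{ij}I(|X_{ij}|\le B)$.

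These variables have mean zero by symmetry, and
$$|\mathbb EX_{ij}'X_{ik}'-\boldsymbol\Sigma_{jk}|\le B^{-2}\,\mathbb E\big[|X_jX_k|(X_j^2+X_k^2)\big]\le C\sqrt{\log d/n}.$$
The products $X'_{ij}X'_{ik}$ are bounded by $B^2$ and have bounded variances. By Bernstein's inequality and a union bound, their sample averages deviate from their means by at most
$$O_P\big(\sqrt{\log d/n}+B^2\log d/n\big)=O_P\big(\sqrt{\log d/n}\big),$$
uniformly in $j,k$. The same bound holds for the sample means of the $X'_{ij}$. This proves (4.1).

*Part (ii).* Put $\beta:=2/\nu+2\gamma/(\nu+1)$. Choose $\nu>p$ so close to $p$ that $\beta>1/2$, or $\beta>1$ for the second claim.

Stirling's formula gives $\mathbb P(N=m)\asymp m^{-1-\nu/2}$. Let $i^*$ be the first row maximizing $N_i$. Then $N_{i^*}\ge n^{2/\nu}/\log n$ with probability tending to one.

Let $j^*$ minimize $\Gamma'_{i^*j}$ over $j\le d$. Since $\mathbb P(\Gamma'_1\le x)\asymp x^b$ near zero, $\Gamma'_{i^*j^*}\le d^{-1/b}\log n$ with probability tending to one. The choice of $j^*$ does not involve the numerators, so $\Gamma_{i^*j^*}\ge N_{i^*}/2$ with probability tending to one. On these events,
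$$X_{i^*j^*}^2\ge n^\beta/(2\log^2n).$$

Given $N_1,\dots,N_n$, the index $j^*$ is independent of the rows other than $i^*$. Hence $(X_{ij^*})_{i\ne i^*}\overset D=(X_{i1})_{i\ne i^*}$. The first column is an i.i.d. sample with finite fourth moment, so $\max_iX_{i1}^2=o_P(\sqrt n)$. Consequently,
$$\sum_{i\ne i^*}X_{ij^*}^2=n\boldsymbol\Sigma_{11}+O_P(\sqrt n),\qquad\sum_{i\ne i^*}X_{ij^*}=O_P(\sqrt n).$$
It follows that
$$\widehat{\boldsymbol\Sigma}_{j^*j^*}-\boldsymbol\Sigma_{j^*j^*}\ge X_{i^*j^*}^2/(2n)-O_P(n^{-1/2}),$$
which proves both claims. □

### B.7 Proof of Theorem 5.1

Constants may depend on $\delta$, $K$ and $h$. Put $\zeta=(\log d/m)^{1/2}$. By (A2), $m=o(n)$ and $\zeta^2=o(n^{-1/2})$. Multiplying all $\widehat\sigma_j$ by $\sigma_1$ does not change (5.2), and we do so.

*Step 1: The pilot.* The $\boldsymbol D_i$ are centered and pair-elliptical with scatter matrix $\mathbf S$. By Lemma A.1 and (A1), for $j\ne1$ the variable $|D_{ij}/D_{i1}|\sigma_1/\sigma_j$ has median one and a density bounded below near one. If the center is unknown, then $\mathbb P(0<X_j^\circ\le t)\ge t/4$ for $0<t\le1$. This holds because $X_j^\circ\overset D=\xi U_1$ with $U_1$ uniform on $[-1,1]$.

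By Hoeffding's inequality and a union bound, with probability tending to one,
$$\max_{j,k}|\widehat\rho_{jk}-\rho_{jk}|+\max_j|\widehat\sigma_j/\sigma_j-1|+\max_j|\widehat\mu_j-\mu_j|/\sigma_j\le C\zeta .$$
From now on we condition on a pilot sample in this event and take $n$ large. All bounds are uniform over such samples and over $j<k$.

If $l\notin L_{jk}$, then $\max(|\rho_{jl}|,|\rho_{kl}|)\ge\delta/4$. Lemma A.2 therefore gives $1-|L_{jk}|/d\le C\sqrt\kappa$. For $l\in L_{jk}$, the least eigenvalue of $\widehat{\mathbf R}_{jkl}$ is at least $(1-2^{-1/2})(1-|\widehat\rho_{jk}|)$, which is bounded below. Dropping the row index, we can thus write
$$\boldsymbol Y_l=\mathbf A_l\boldsymbol X_{jkl}^\circ-\boldsymbol b_l,\qquad\mathbf A_l\mathbf R_{jkl}\mathbf A_l^T=\mathbf I_3+\boldsymbol\Delta_l,\qquad\|\boldsymbol\Delta_l\|+\|\boldsymbol b_l\|\le C\zeta,$$
where $\mathbf A_l=\mathbf B_l^{-1}{\rm diag}(\sigma_a/\widehat\sigma_a)_{a=j,k,l}$. The upper left $2\times2$ block $\boldsymbol\Delta$ of $\boldsymbol\Delta_l$ does not depend on $l$. By (A3), either $\boldsymbol b_l=\mathbf 0$ or $\mathbb E\|\mathbf A_l\boldsymbol X^\circ_{jkl}\|^{-2}\le4K$.

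*Step 2: The mean.* The function $\Psi$ is even and $\boldsymbol X^\circ_{jkl}$ is symmetric. So the second bound in (A.1) shows that removing $\boldsymbol b_l$ changes $\mathbb E\Psi(\boldsymbol Y_l)$ by $O(\zeta^2)$. By Lemma A.1, what remains is the integral of $\Psi$ against $N(\mathbf 0,\mathbf I_3+\boldsymbol\Delta_l)$.

Up to an $L_1$ error $O(\zeta^2)$, the density of this law is the standard normal density times $1+\frac12(x^T\boldsymbol\Delta_lx-{\rm tr}\,\boldsymbol\Delta_l)$. Since $\Psi$ is odd in each of its first two arguments, only the term in $x_1x_2$ contributes. By (5.1),
$$\mathbb ET_i=\Delta_{12}+O(\zeta^2).$$

The correlation coefficient of the matrix $\widehat{\mathbf R}_{jk}^{1/2}(\mathbf I_2+\boldsymbol\Delta)\widehat{\mathbf R}_{jk}^{1/2}$ is $\rho_{jk}$. Its off-diagonal entry is $\widehat\rho_{jk}(1+\frac12{\rm tr}\,\boldsymbol\Delta)+\Delta_{12}$. The product of its diagonal entries is $1+{\rm tr}\,\boldsymbol\Delta+2\widehat\rho_{jk}\Delta_{12}+O(\zeta^2)$. Hence
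$$\rho_{jk}=\widehat\rho_{jk}+(1-\widehat\rho_{jk}^2)\Delta_{12}+O(\zeta^2),$$
and
$$\widetilde\rho_{jk}-\rho_{jk}=\frac{1-\widehat\rho_{jk}^2}{n-2m}\sum_{i>2m}(T_i-\mathbb ET_i)+o(n^{-1/2}).\tag{B.4}$$

*Step 3: The variance.* Let $T$ be a generic $T_i$, and define from the same observation
$$T^\circ:=\frac1d\sum_{l=1}^d\Psi\big(\mathbf R_{jk}^{-1/2}\boldsymbol X_{jk}^\circ,\,X_l^\circ\big).$$
The factor $\mathbf B_l$ is a Lipschitz function of $\widehat{\mathbf R}_{jkl}$ on the set of correlation matrices with least eigenvalue bounded below. Thus, for $l\in L_{jk}$,
$$\big\|\mathbf A_l\,{\rm diag}(\mathbf R_{jk}^{1/2},1)-\mathbf I_3\big\|\le C(\zeta+|\rho_{jl}|+|\rho_{kl}|).$$
Together with the first bound in (A.1), Step 1 and Lemma A.2, this gives $\mathbb E|T-T^\circ|\le C(\zeta+\kappa^{1/4})\to0$.

Let $V=V_\alpha$ for uniform weights, and let $\eta_n$ be the empirical law of the $X_l^\circ/V$. By homogeneity,
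$$T^\circ=\int\Psi\big(\mathbf R_{jk}^{-1/2}\boldsymbol X_{jk}^\circ/V,\,z\big)\,\eta_n(dz).$$
By Theorem 3.2 and (A1), $\eta_n\to\gamma_1$ in probability and $\mathbf R_{jk}^{-1/2}\boldsymbol X_{jk}^\circ/V\to N(\mathbf 0,\mathbf I_2)$ in law, along every sequence of pairs. The continuous mapping theorem gives $T^\circ\to\bar\Psi(Z_1,Z_2)$ in law. Since $\Psi$ is bounded, ${\rm Var}(T_i)\to v$ uniformly.

*Step 4: Conclusion.* Given the pilot, the $T_i$ are i.i.d. and uniformly bounded. The Lindeberg theorem and (B.4) give (5.3).

Let $x=(2+3\epsilon/2)\sqrt{\log d/n}$. By Bernstein's inequality, the centered average in (B.4) exceeds $x$ in absolute value with probability at most
$$2\exp\Big\{-(1+o(1))\frac{(2+3\epsilon/2)^2}{2(1+\epsilon)}\log d\Big\}=o(d^{-2}).$$
A union bound over the pairs completes the proof. □

### B.8 Proof of Theorem 5.2

*Upper bounds.* For triples, apply Theorem 5.1. For pairs, whiten only the coordinates $(j,k)$, and let $T_i$ in (5.2) be $\Psi_0(x,y)=4xy/(x^2+y^2)$ evaluated at the whitened pair. This is a one-step form of Tyler's bivariate estimator. We have
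$$\mathbb E[\Psi_0(Z_1,Z_2)Z_1Z_2]=1,\qquad\mathbb E\Psi_0(Z_1,Z_2)^2=2.$$
With a known center, Steps 1 and 2 of Section B.7 now involve only bivariate margins and again give (B.4). Lemma A.1 gives ${\rm Var}(T_i)\to2$. So $v=2$ is attainable.

*Lower bounds.* Take any $d\to\infty$ with $\log d=o(\sqrt n)$, and put $\rho=n^{-1/2}$. Let $\boldsymbol W$ be a centered multivariate $t_\nu$ vector whose scatter matrix is the identity except for $\rho_{12}=\rho$. Define two laws $\mathbb P_\pm$ as follows.

- Draw $(X_1,X_2)\overset D=(\pm W_1,W_2)$.
- Draw $(X_3,\dots,X_d)$ from the conditional law of $(W_3,\dots,W_d)$ given $(|W_1|,|W_2|)=(|X_1|,|X_2|)$.

Under both laws,
$$(|X_1|,|X_2|,X_3,\dots,X_d)\overset D=(|W_1|,|W_2|,W_3,\dots,W_d).$$
Both laws, like that of $\boldsymbol W$, are invariant under a simultaneous sign change of the first two coordinates. So every pair other than $(1,2)$ has the same law as in $\boldsymbol W$. Hence $\mathbb P_\pm$ are pair-elliptical with $\rho_{12}=\pm\rho$, and they satisfy (A1) and (A2) for large $n$.

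The conditional law of the remaining coordinates is the same under $\mathbb P_+$ and $\mathbb P_-$. Testing between them is therefore a problem about the bivariate $t_\nu$ family alone. This family is smooth in its correlation, with locally bounded score, and hence locally asymptotically normal (van der Vaart, 1998, Lemma 7.6 and Theorem 7.2).

Its score at zero is $(\nu+2)xy/(\nu+r^2)$, where $r^2=x^2+y^2$. Since $r^2/(\nu+r^2)\sim{\rm Beta}(1,\nu/2)$, the Fisher information is
$$\mathcal I=\frac{(\nu+2)^2}8\cdot\frac8{(\nu+2)(\nu+4)}=\frac{\nu+2}{\nu+4}.$$
The log likelihood ratio of $n$ observations converges to $N(\pm2\mathcal I,4\mathcal I)$ under $\mathbb P_\pm$. By the Neyman–Pearson lemma, every estimator satisfies
$$\liminf_n\big\{\mathbb P_+(\widetilde\rho_{12}\le0)+\mathbb P_-(\widetilde\rho_{12}>0)\big\}\ge2\Phi(-\sqrt{\mathcal I}).$$
Under (5.3) the left side equals $2\Phi(-v^{-1/2})$. Thus $v\ge(\nu+4)/(\nu+2)$, and letting $\nu\downarrow0$ gives $v\ge2$ for the pair-elliptical family.

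For jointly Gaussian data with the same two scatter matrices, the argument applies with $\mathcal I=1$. This gives $v\ge1$ for the triple-elliptical family. □
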